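# A SHORT PROOF OF THE INTERPLAY GENERALIZATION BOUND FOR TRANSDUCTIVE GCNS

Claude

*Autonomous unpublished manuscript*

We prove Theorem 1 of Sun et al. (2024) without PAC-Bayesian analysis. That theorem does not say what its $O(\cdot)$ may depend on, so we treat both possibilities.

- If the constant may depend on the margin and the depth, the theorem holds for every split, by a deterministic argument of a few lines.
- With a universal constant and no side conditions, the printed statement is false (Section C). We prove it with a universal constant for a uniformly random training set of at most half the nodes. This covers every margin $\gamma\le1$, and every $\gamma>0$ once the training set or the maximum degree is large relative to the depth. None of these conditions can simply be dropped.

## A RELATED WORKS

**PAC-Bayesian margin bounds.** Neyshabur et al. (2017) bound the error of a ReLU network by perturbing its weights with Gaussian noise. Liao et al. (2021) carry the method to graph classification, and Ma et al. (2021) to node classification with a fixed split. Sun et al. (2024) add a term measuring the interplay of training and test nodes. Their argument uses a change of measure, a moment estimate, a truncated posterior, a random matrix tail bound, a grid of priors and a recursion over neighborhoods. We use none of these. From Neyshabur et al. we keep the rescaling of layers, the induction in Lemma 3, and the remark that a network of small norm has large margin loss.

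**Compression and covering.** The closest argument is that of Arora et al. (2018), who recover the bound of Neyshabur et al. by truncating singular values, rounding and counting. It is short, but it hides logarithmic factors and uses the 0–1 margin loss, whereas Sun et al. state their theorem with explicit logarithms and the smaller ramp loss. Bartlett et al. (2017) handle the ramp loss through Rademacher complexity and an entropy integral, also with extra logarithms. Wei & Ma (2019, Lemma B.3) cover Frobenius balls in spectral norm, and Shamir (2026) removes the width at the price of a slower rate.

Our proof combines the greedy rank-one decrement of Frieze & Kannan (1999), a union bound over descriptions (Blumer et al., 1987) and dyadic scales as in Dudley (1967). It needs no symmetrization or contraction inequality.

**Transductive bounds.** Random splits have been analyzed with Rademacher complexity (El-Yaniv & Pechyony, 2007), PAC-Bayes (Bégin et al., 2014) and optimal transport (Park et al., 2026). We know of no other proof of the interplay bound.

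## B PROOFS

**Setting.** A graph on a set $V$ of $N$ nodes is fixed, together with a feature matrix $\mathbf X$. Write $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row, and assume $\|\mathbf X\|_{2,\infty}\le B$. Given the graph and features, the labels $y_i\in[K]$, $K\ge2$, are independent. This includes deterministic labels and, by conditioning, i.i.d. pairs $(x_i,y_i)$. The nodes are split into a training set $S$ of size $m\geq1$ and a nonempty test set $U$.

An $L$-layer GCN computes $f=\mathbf H_L$, where
$$\mathbf H_0=\mathbf X,\qquad \mathbf H_l=\sigma(\tilde{\mathbf A}\mathbf H_{l-1}\mathbf W_l).$$
Here $\sigma$ is the ReLU, which may be omitted in the last layer. As in the proof of Sun et al., $\tilde{\mathbf A}$ averages over a node and its neighbors, and the nonzero matrices $\mathbf W_l$ have fixed shapes with at most $h$ rows and columns. The maximum degree $d_{\max}$ counts the self-loop.

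**Risks.** For $\psi:V\times[K]\to[0,1]$ and $A\subseteq V$, put
$$R_A(\psi)=\frac1{|A|}\sum_{i\in A}\psi(i,y_i),\qquad r_A(\psi)=\frac1{|A|}\sum_{i\in A}\sum_{c=1}^K\Pr(y_i=c)\,\psi(i,c).$$
The margin is $\mathcal M_f(i,y)=f[i,y]-\max_{c\ne y}f[i,c]$, and the ramp loss is
$$\Phi^\gamma(z)=\min\{1,(1-z/\gamma)_+\}=\frac1\gamma\int_0^\gamma\mathbf 1[z\le\tau]\,d\tau. \tag{1}$$
The test error is $r_{U,0}(f)=r_U(\mathbf 1[\mathcal M_f\le0])$, and the training loss is $R_{S,\gamma}(f)=R_S(\Phi^\gamma\circ\mathcal M_f)$.

**Interplay.** With $s(i,j)$ the graph distance, let
$$\mathcal I_L=\frac1{|S||U|}\sum_{i\in S,\,j\in U}(L+1-s(i,j))_+,\qquad \kappa=1-\frac{2\mathcal I_L}{d_{\max}}.$$
We worked from the appendix of Sun et al. and infer this formula from their Eq. 44 and Sections C and G.3. The proof does not depend on the exact weights (Remark 2).

We start with two classical facts and a perturbation estimate.

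**Lemma 1 (Hoeffding, 1963, Theorems 1 and 4).** *Let $\bar Z$ be the mean of $n$ variables in $[0,1]$ that are either independent or drawn uniformly without replacement from a finite list. For $\epsilon>0$, each of the events $\bar Z-\mathbb E\bar Z\ge\epsilon$ and $\mathbb E\bar Z-\bar Z\ge\epsilon$ has probability at most $e^{-2n\epsilon^2}$.*

**Lemma 2 (Net of the sphere).** *There is a set of at most $9^n$ unit vectors in $\mathbb R^n$ such that every unit vector is within $1/4$ of one of them.*

*Proof.* Take a maximal $1/4$-separated set. The open balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$. Compare volumes. □

**Lemma 3 (Perturbation of margins).** *Let $B=1$ and $\|\mathbf W_l\|_2=1$ for all $l$. Then $|\mathcal M_f|\le2$. If $\hat f$ has weights with $\|\hat{\mathbf W}_l-\mathbf W_l\|_2\le\eta\le1/L$ for all $l$, then $|\mathcal M_{\hat f}-\mathcal M_f|\le4L\eta$.*

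*Proof.* Averaging and the ReLU fix $0$ and are 1-Lipschitz for $\|\cdot\|_{2,\infty}$. Hence $\|\mathbf H_l\|_{2,\infty}\le1$, and $e_l=\|\hat{\mathbf H}_l-\mathbf H_l\|_{2,\infty}$ satisfies $e_l\le(1+\eta)e_{l-1}+\eta$ with $e_0=0$. Thus $e_L\le(1+\eta)^L-1\le2L\eta$. Finally, the margin is 2-Lipschitz in the output row and vanishes at $0$. □

### B.1 A GREEDY CODE FOR THE WEIGHTS

**Lemma 4 (Greedy code).** *Let $\|\mathbf W_l\|_2=1$ for all $l$, and put $\Sigma=\sum_l\|\mathbf W_l\|_F^2$ and $\eta_k=2^{-k}/(4L)$. There are words $w_1,w_2,\dots$ over an alphabet of size $82^h$ with the following properties. Under a decoding rule independent of the weights, $w_k$ determines $k$ and matrices $\hat{\mathbf W}_l$ with $\|\hat{\mathbf W}_l-\mathbf W_l\|_2\le\eta_k$. The lengths satisfy*
$$\sum_{k\ge1}2^{-k}\sqrt{|w_k|}\le26L\sqrt{\Sigma\ln(4h)}. \tag{2}$$

*Proof.* For each layer, fix nets from Lemma 2 in its input and output spaces. Use one letter for each of the at most $81^h$ pairs $(u,v)$ of net points, and one further letter as a blank.

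Start from $\hat{\mathbf W}_l=0$ and write $\Delta_l=\mathbf W_l-\hat{\mathbf W}_l$. In round $k=1,2,\dots$, do the following for $l=1,\dots,L$:

> While $\|\Delta_l\|_2>\eta_k$, write down a pair with $u^\top\Delta_lv\ge\eta_k/2$ and add $\frac{\eta_k}2uv^\top$ to $\hat{\mathbf W}_l$. Then write a blank.

Such a pair exists, because moving the two top singular vectors to nearby net points changes $u^\top\Delta_lv$ by at most $\|\Delta_l\|_2/2$. Every loop ends, because
$$\Big\|\Delta_l-\frac{\eta_k}2uv^\top\Big\|_F^2=\|\Delta_l\|_F^2-\eta_k\,u^\top\Delta_lv+\frac{\eta_k^2}4\le\|\Delta_l\|_F^2-\frac{\eta_k^2}4. \tag{3}$$
Let $w_k$ be everything written by the end of round $k$. The blanks identify the round and layer of each letter, so $w_k$ determines $k$ and the current $\hat{\mathbf W}_l$.

Let round $k$ write $t_k$ letters, of which $L$ are blanks. The decrements in (3) total at most $\Sigma$, so
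$$\sum_k4^{-k}t_k\le64L^2\Sigma+L/3\le65L^2\Sigma.$$
A round $k\ge2$ begins with $\|\Delta_l\|_F^2\le h\eta_{k-1}^2=4h\eta_k^2$, so (3) also gives $t_k\le17Lh$.

Put $J=\lfloor\log_4(4h)\rfloor$, so that $1\le J\le\ln(4h)$ and $4^J\ge h$. Apply Cauchy–Schwarz with the first estimate for $k\le J$, and use the second estimate for $k>J$:
$$\sum_k2^{-k}\sqrt{t_k}\le\sqrt{65JL^2\Sigma}+2^{-J}\sqrt{17Lh}\le13L\sqrt{\Sigma\ln(4h)}.$$
Since $\sqrt{|w_k|}\le\sum_{j\le k}\sqrt{t_j}$, the sum in (2) is at most twice this. □

### B.2 PROOF OF THEOREM 1

Put $\Pi=\prod_l\|\mathbf W_l\|_2^2$ and $\Sigma=\sum_l\|\mathbf W_l\|_F^2/\|\mathbf W_l\|_2^2$. Sun et al. write $\Pi$ with Frobenius norms in their statement and with spectral norms in their Eq. 49. We use the spectral product, which gives the stronger result. Their inequality, with the hidden constant named $C$, is
$$r_{U,0}(f)\le R_{S,\gamma}(f)+C\,\mathcal E,\qquad \mathcal E=\sqrt{\frac{B^2L^2h\ln(4Lh)\,\Pi\Sigma+\ln\frac{Lm}\delta}{\gamma^2m}+K^2B^2\kappa^2\,\Pi}. \tag{4}$$
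Call the instance *large* if $m\ge(4L)^L$ or $d_{\max}\ge4L$.

**Theorem 1 (Interplay bound for transductive GCNs).** *Let $\delta\in(0,1]$.*

*(a) For every split, every labeling, every $f$ and every $\gamma>0$, inequality (4) holds with $C=2/\gamma$ if the instance is large, and with $C=2(4L)^{L/2}$ otherwise.*

*(b) Let $S$ be a uniformly random set of $m\le N/2$ nodes, independent of the labels. With probability at least $1-\delta$, simultaneously for all $f$ and all $\gamma>0$,*
$$r_{U,0}(f)\le R_{S,\gamma}(f)+271\sqrt{\frac{B^2L^2h\ln(4h)\,\Pi\Sigma}{\gamma^2m}}+3\sqrt{\frac{\ln(3/\delta)}{2m}}. \tag{5}$$
*On this event, (4) holds with $C=300$ for all $\gamma\le1$, and for all $\gamma>0$ if the instance is large.*

*Proof of (a).* By homogeneity and Lemma 3, $|\mathcal M_f|\le2B\sqrt\Pi$. Since $\Phi^\gamma(z)\ge1-|z|/\gamma$,
$$r_{U,0}(f)\le1\le R_{S,\gamma}(f)+2B\sqrt\Pi/\gamma. \tag{6}$$
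We always have $\mathcal E\ge B\sqrt\Pi/(\gamma\sqrt m)$, so (4) holds with $C=2\sqrt m$. This settles instances that are not large.

Each test node has at most $d_{\max}^L$ nodes within distance $L$, and each pair has weight at most $L$. Hence
$$\mathcal I_L\le L\min\{1,\;d_{\max}^L/m\}.$$
If $d_{\max}\ge4L$, the first entry of the minimum gives $\kappa\ge1/2$. If $d_{\max}<4L$ and $m\ge(4L)^L$, the second entry does. So a large instance has $K\kappa\ge1$ and $\mathcal E\ge B\sqrt\Pi$, and (6) gives $C=2/\gamma$. □

*Proof of (b).* Divide $\mathbf X$ by $B$, each $\mathbf W_l$ by $\|\mathbf W_l\|_2$, and $\gamma$ by $B\sqrt\Pi$. This changes neither side of (5). As the claim is simultaneous in $f$ and $\gamma$, we may assume $B=\|\mathbf W_l\|_2=1$ while proving (5).

**A union bound over words.** For a fixed $\psi$, write
$$r_U-R_S=(r_U-r_V)+(r_V-r_S)+(r_S-R_S).$$
The first two differences come from samples without replacement of size at least $m$. Given $S$, the third comes from $m$ independent labels. By Lemma 1,
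$$\Pr\big(r_U(\psi)-R_S(\psi)>3\epsilon\big)\le3e^{-2m\epsilon^2}.$$

A decodable word $w$ determines a round $k$ and a network $\hat f$. It therefore determines the function $\psi_w=\mathbf 1[\mathcal M_{\hat f}\le2^{-k}]$, without reference to $S$ or the labels. For this function take $2m\epsilon^2=6h|w|+\ln(3/\delta)$. The failure probabilities sum to at most $\delta\sum_{T\ge1}(82e^{-6})^{hT}\le\delta$. So with probability at least $1-\delta$, every such word satisfies
$$r_U(\psi_w)\le R_S(\psi_w)+3\sqrt{3h|w|/m}+b,\qquad b=3\sqrt{\frac{\ln(3/\delta)}{2m}}. \tag{7}$$

**An average over thresholds.** Given $f$, take the words $w_k$ of Lemma 4. By Lemma 3, the network decoded from $w_k$ has all its margins within $2^{-k}$ of those of $f$. Hence, for $\tau\in[2^{1-k},2^{2-k})$,
$$\mathbf 1[\mathcal M_f\le0]\le\psi_{w_k}\le\mathbf 1[\mathcal M_f\le\tau],$$
and (7) gives
$$r_{U,0}(f)\le R_S(\mathbf 1[\mathcal M_f\le\tau])+3\sqrt{3h|w_k|/m}+b.$$
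These intervals have lengths $2^{1-k}$ and cover $(0,2)$. For $\tau\ge2$ the first term on the right equals $1$, so no error term is needed. Averaging over $\tau\in(0,\gamma)$ and using (1),
$$r_{U,0}(f)\le R_{S,\gamma}(f)+\frac6\gamma\sqrt{\frac{3h}m}\sum_{k\ge1}2^{-k}\sqrt{|w_k|}+b.$$
Now (2) yields (5), because $6\sqrt3\cdot26<271$.

Return to the original scale. For $\gamma\le1$ and $m\ge3$, the two error terms in (5) are at most $271\mathcal E$ and $3\mathcal E$. For $m\le2$, use the constant $2\sqrt m$ from the proof of (a). For $\gamma>1$ on a large instance, use (a). □

**Remark 1 (The missing margin factor).** Eq. 45 of Sun et al. has a factor $\gamma^{-2}$ on the interplay term, which is absent from Eq. 49 onward. If it is restored, the proof of (a) gives $C=2$ on large instances, for every split and every $\gamma$.

**Remark 2 (Other pair weights).** Inequality (5) does not involve $\mathcal I_L$. Part (a) holds for any pair weights in $[0,\Lambda]$ that vanish beyond distance $L$, with $4\Lambda$ replacing $4L$ in the constant and in the definition of "large".

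## C THE LIMITS OF A UNIVERSAL CONSTANT

**Example construction.** Let $\xi_i$ be independent uniform signs and let $x_i=(1,\xi_i)$. Set $y_i=1$ if $\xi_i=1$, and $y_i=2$ otherwise. The pairs $(x_i,y_i)$ are then i.i.d., and the label is a Lipschitz function of the features.

The networks below have $K=h=B^2=2$ and $\Pi\le2\gamma^2$. Their weights have rank one, so the two versions of $\Pi$ agree, $\Sigma=L$, and
$$\mathcal E^2\le\frac{8L^3\ln(8L)}m+\frac{\ln(Lm/\delta)}{\gamma^2m}+16\gamma^2\kappa^2. \tag{8}$$
The *constant network* reads the first feature, passes it through any hidden layers at width one, and outputs $(\gamma,0)$ at every node.

**Results.** In each example $\mathcal E\to0$, while $r_{U,0}-R_{S,\gamma}$ stays above a positive constant with probability greater than $\delta$. So (4) fails for every universal $C$.

1. *A fixed split.* Let $S$ consist of $m$ isolated nodes and $U$ of $m/3$ disjoint triangles. Take $L=1$, $\gamma=m^{-1/4}$, $\delta=1/4$ and $\mathbf W_1=\gamma(0,1)^\top(1,-1)$. Then $\kappa=1$ and $R_{S,\gamma}=0$. Each triangle independently has one misclassified node with probability $3/4$, and none otherwise. Thus $r_{U,0}\to1/4$ in probability as $m\to\infty$.

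2. *A random split with a small test set.* Take the edgeless graph with $N=m+1$, the constant network, and the same $L,\gamma,\delta$. Then $R_{S,\gamma}\to1/2$ in probability, while $r_{U,0}=1$ with probability $1/2$.

3. *A large margin on an instance that is not large.* Let $V=[q]^4$ with $q$ even, and join nodes that differ in exactly one coordinate. Take $m=N/2$, $L=2(q-1)$ and the constant network. The diameter is $4$ and $d_{\max}=2L+1$, so $L-3\le\mathcal I_L\le L$ and $0<\kappa\le7/(2L+1)$. For a fixed or a uniform split, with probability $2^{-N}$ all training labels are $1$ and all test labels are $2$. The gap is then $1$. With $\gamma=\sqrt L$ and $\delta=2^{-N-1}$, (8) gives $\mathcal E^2=O(\ln L/L)$ as $q\to\infty$.

**Insights.**

- **On a fixed split, the bound of part (a) is valid but uninformative.** By (6), its right-hand side is at least $1$.
- **On a random split, the interplay term is unnecessary.** Inequality (5) omits it, and its error terms decay like $m^{-1/2}$.

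## REFERENCES

- S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018.
- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- L. Bégin, P. Germain, F. Laviolette, J.-F. Roy. PAC-Bayesian theory for transductive learning. AISTATS, 2014.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. Information Processing Letters 24, 1987.
- R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Functional Analysis 1, 1967.
- R. El-Yaniv, D. Pechyony. Transductive Rademacher complexity and its applications. COLT, 2007.
- A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica 19, 1999.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA 58, 1963.
- R. Liao, R. Urtasun, R. Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. ICLR, 2021.
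- J. Ma, J. Deng, Q. Mei. Subgroup generalization and fairness of graph neural networks. NeurIPS, 2021.
- B. Neyshabur, S. Bhojanapalli, N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. arXiv:1707.09564, 2017.
- M. Park et al. Transductive generalization for GNNs via optimal transport. arXiv:2603.09257, 2026.
- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- J. Sun, K. Li, R. Chen, J. Li, C. Wu, Y. Ding, J. Yan. InterpGNN: Understand and improve generalization ability of transductive GNNs through the lens of interplay between train and test nodes. ICLR, 2024.
- C. Wei, T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. arXiv:1910.04284, 2019.
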